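\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FAIR}{\mathrm{FAIR}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bw}{\mathbf{w}}

\title{\bf The Price of EF1 for Agents with Arbitrary Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the price of weighted envy-freeness up to one item (WEF1) for indivisible goods and $n$ agents with normalized additive valuations. For entitlements $0<w_1\le\dots\le w_n$ that sum to $1$, let $\Phi=\max_{1\le k<n} k/(1+(\sqrt{w_1}+\dots+\sqrt{w_k})^2)$. We show that the price of WEF1 is between $\Phi$ and $\Phi+\sqrt n+2$, and is at most $(\sqrt2+o(1))\Phi$ as $n$ grows. For divisible goods, the price of weighted envy-freeness is between $\Phi$ and $\Phi+2$. Thus, indivisibility raises the price by a factor of at most $\sqrt2+o(1)$, whatever the entitlements. The constant $\sqrt2$ is best possible, already for ternary valuations and nearly equal entitlements. When the welfare is itself weighted by the entitlements, we determine the price of WEF1 up to a constant factor, and find that indivisibility can raise the price by a factor of $\Omega(n)$.
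\end{abstract}

\textbf{Keywords:} Fair division; Entitlements; WEF1 allocations; Price of fairness

\section{Introduction}
The parties that share a set of resources often have different claims to them: partners own different fractions of a business, and regions have different populations. A fair allocation has to respect these claims, and doing so may prevent the resources from going where they create the most value. For indivisible items and equal claims, the worst-case loss due to envy-freeness up to one item (EF1) is a factor of $\Theta(\sqrt n)$, where $n$ is the number of agents~\cite{BBS,BLMS}. Kyropoulou and Voudouris~\cite{KV} showed that a loss of this order arises from three item values alone, in an instance where a few agents want disjoint sets of items and all others value every item equally. We ask how large the loss is for an arbitrary vector of claims, how much of it is caused by the items being indivisible, and whether such simple instances are still the worst ones.

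\subsection{The General Model}
There is a set $N=[n]$ of $n\ge2$ {\em agents} and a finite set $M$ of {\em indivisible items}. Agent $i$ has a value $v_i(g)\ge0$ for item $g$, and value $v_i(S)=\sum_{g\in S}v_i(g)$ for a set $S$. Throughout, the valuations are {\em normalized}: $v_i(M)=1$ for every $i$. As in~\cite{KV}, they are {\em ternary} if all values $v_i(g)$ belong to $\{0,b,a\}$ for some $a>b>0$ common to the agents. Each agent also has an {\em entitlement} $w_i>0$. We scale and order the vector $\bw$ of entitlements so that
\[
w_1\le\dots\le w_n \qquad\text{and}\qquad \sum_{i\in N}w_i=1 .
\]
An {\em allocation} $\bA=(A_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles, and its {\em social welfare} is $\SW(\bA)=\sum_i v_i(A_i)$. We use the following fairness notion of Chakraborty et al.~\cite{CISZ}, who showed that it can always be satisfied. For equal entitlements it is EF1.

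\begin{definition}
An allocation $\bA$ is {\em weighted envy-free up to one item} (WEF1) if, for all agents $i,j$ with $A_j\ne\varnothing$, some $g\in A_j$ satisfies $v_i(A_i)/w_i\ge v_i(A_j\setminus\{g\})/w_j$.
\end{definition}

For an instance $I$, let $\OPT(I)$ be the largest social welfare of an allocation, and $\FAIR(I)$ the largest social welfare of a WEF1 allocation. We drop $I$ when it is clear.

\begin{definition}
The {\em price of WEF1} for the entitlements $\bw$ is $\sup_I \OPT(I)/\FAIR(I)$, where $I$ ranges over all instances with entitlements $\bw$.
\end{definition}

Our benchmark is the setting with {\em divisible} items, where agents may receive fractions of items and value them linearly. There, one can require that $v_i(A_i)/w_i\ge v_i(A_j)/w_j$ for all $i,j$. This is {\em weighted envy-freeness} (WEF), and its price is defined in the same way.

\subsection{Our Contribution}
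Both prices are governed by the quantity
\begin{equation}\label{eq:Phi}
\Phi=\Phi(\bw)=\max_{1\le k\le n-1}\ \frac{k}{1+R_k^2},
\qquad\text{where } R_k=\sum_{j=1}^k\sqrt{w_j}.
\end{equation}
Since $R_k^2\le k\sum_{j\le k}w_j\le k^2/n$, we always have $\Phi\ge\lfloor\sqrt n\rfloor/2\ge\sqrt n/4$. At the other extreme, $\Phi$ tends to $n-1$ as $w_n$ tends to $1$. For every $n\ge2$ and every $\bw$, we show that
\begin{align*}
\Phi\ &\le\ \text{price of WEF for divisible items}\ \le\ \Phi+2,\\
\Phi\ &\le\ \text{price of WEF1}\ \le\ \min\{n,\ \Phi+\sqrt n+2\}
\end{align*}
(Theorems~\ref{thm:lower}, \ref{thm:divisible} and~\ref{thm:additive}). So, the price of WEF1 is always $\Theta(\Phi)$, and it is $(1+o(1))\Phi$ whenever $\Phi/\sqrt n\to\infty$. For example, if $w_i$ is proportional to $i$, it is $(1+o(1))(n^2/6)^{1/3}$. A lower bound of $\Phi/2$ holds for ternary valuations, and thus three values are as bad as arbitrary ones, up to a constant factor, for every vector of entitlements.

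Our main result gives the exact worst-case cost of indivisibility for a large number of agents. Uniformly over all $\bw$,
\[
\text{price of WEF1}\ \le\ (\sqrt2+o(1))\cdot\Phi ,
\]
and $\sqrt2$ cannot be replaced by a smaller constant, even if the valuations are ternary and the entitlements are within a factor $1+1/n$ of each other (Theorems~\ref{thm:sqrt2lower} and~\ref{thm:sqrt2upper}).

Finally, we consider the {\em weighted} social welfare $\sum_i w_iv_i(A_i)$, and determine the price of WEF1 within an absolute constant factor for every $\bw$ (Section~\ref{sec:weighted}). Here, divisible and indivisible items behave very differently. If $w_n\ge1/2$, the price is at most $4$ for the former and $\Theta(n)$ for the latter.

The $O(\sqrt n)$ bound for equal entitlements~\cite{BBS} builds a good partial allocation and completes it by envy-cycle elimination~\cite{LMMS}. This method relies on agents exchanging bundles, which does not preserve fairness when their entitlements differ. We use instead a market in which each agent starts with a reserved item, and gives it up only when the market can provide her with a bundle that is at least as good (Theorem~\ref{thm:market}). Our upper bounds are existential; we make no claim of polynomial running time. Also, when $\Phi=O(\sqrt n)$, we do not in general determine the leading constant for an individual vector $\bw$, but only place it between $1$ and $\sqrt2$.

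\subsection{Other Related Work}
The price of fairness goes back to Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}, whose results give a price of $\Theta(\sqrt n)$ for envy-freeness with divisible goods and equal entitlements. For EF1, Bei et al.~\cite{BLMS} proved a lower bound of $\lfloor\sqrt n\rfloor/2$, and Barman, Bhaskar and Shah~\cite{BBS} proved an upper bound of $16\sqrt n$ that also covers subadditive valuations. For two agents, the price of EF1 is $8/7$ in general~\cite{BLMS,LLLTT} and $12/11$ for ternary valuations~\cite{KV}. Our lower bounds adapt the instances of~\cite{BLMS,CKKK,KV}.

The closest work on unequal entitlements is~\cite{Cake}, which determines the prices of weighted proportionality, envy-freeness and equitability in cake cutting up to constant factors, for both notions of welfare that we consider. For divisible items (equivalently, piecewise constant valuations of a cake), our bounds on the price of WEF replace the constant factor by an additive $2$. The price of WEF1 has been studied for chores~\cite{WZZ}, and is unbounded for mixtures of goods and chores~\cite{Teh}. We are not aware of earlier tight bounds for indivisible goods and general entitlements.

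Our market builds on that of Barman, Krishnamurthy and Vaish~\cite{BKV} and its weighted version in~\cite{CISZ}, which balance the spending of the agents up to one item by moving items and scaling prices. The new ingredient is the reservations. Starting from a matching is also a step in~\cite{BBS}, and setting aside matched items that are later released is used in~\cite{GKK} to approximate the Nash welfare. Bounding the welfare of a market outcome through its prices is in the spirit of the analysis of proportional fairness in~\cite{BFT}.

\section{A Lower Bound for Arbitrary Entitlements}\label{sec:lower}
All our lower bounds use instances of the following form. Some agents are {\em specialists}, and the $m$ items are partitioned into one set $S_j$ for each specialist $j$. She has value $1/|S_j|$ for each item of $S_j$ and $0$ for the others. The remaining agents are {\em generalists} and have value $1/m$ for every item. With $k$ specialists, the optimal social welfare is $k$. If $k\ge2$ and the sets $S_j$ have equal size, the valuations are ternary.

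\begin{theorem}\label{thm:lower}
For every $\bw$, the price of WEF1 and the price of WEF for divisible items are at least $\Phi$. For ternary valuations, the price of WEF1 is at least $\Phi/2$.
\end{theorem}

\begin{proof}
Let $1\le k\le n-1$, let $\sigma_1,\dots,\sigma_k>0$ sum to $1$, and put $\beta=\sum_{j\le k}w_j/\sigma_j$. We first show that both prices are at least $k/(1+\beta)$, provided that
\begin{equation}\label{eq:condition}
\beta\sigma_j\le1\quad\text{for all }j\le k.
\end{equation}
Take agents $1,\dots,k$ as specialists, and let $m\to\infty$ with $|S_j|/m\to\sigma_j$. In a WEF1 allocation, let $x_i=|A_i|/m$, and let $\ell$ be the minimum of $x_i/w_i$ over the generalists. Then $d_j=w_j\ell+1/m-x_j$ is nonnegative for each specialist $j$. Since $1=\sum_i x_i\ge\ell-\sum_{j\le k}d_j$, we obtain
\[
\sum_{j\le k}\frac{x_j}{\sigma_j}
=\ell\beta-\sum_{j\le k}\frac{d_j}{\sigma_j}+o(1)
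\le\beta+\sum_{j\le k}d_j\Big(\beta-\frac1{\sigma_j}\Big)+o(1)\le\beta+o(1).
\]
Hence, the specialists have total value at most $\beta+o(1)$. The generalists have total value at most $1$, which gives the claim. The same calculation applies to fractional WEF allocations.

Now let $k$ attain the maximum in \eqref{eq:Phi} and choose $\sigma_j=\sqrt{w_j}/R_k$, so that $\beta=R_k^2$. With $R=R_k$ and $r=\sqrt{w_k}$, condition \eqref{eq:condition} says that $Rr\le1$. This is clear for $k=1$. For $k\ge2$, comparing $k$ with $k-1$ in \eqref{eq:Phi} gives
\[
1\ \ge\ (k-1)R^2-k(R-r)^2\ =\ Rr+\big(-R^2+(2k-1)Rr-kr^2\big).
\]
The last bracket is concave in $R$, and equals $(k-2)r^2$ at $R=r$ and $k(k-2)r^2$ at $R=kr$. As $r\le R\le kr$, it is nonnegative. So, both prices are at least $\Phi$.

For ternary valuations, there is nothing to prove if $k\le2$, because then $\Phi/2\le1$. Otherwise, use $h=\lceil k/2\rceil\ge2$ specialists with sets of equal size. Then $\beta=h\sum_{j\le h}w_j\le h$, so \eqref{eq:condition} holds. Moreover, $R_k\ge(k-h+1)\sqrt{w_h}\ge h\sqrt{w_h}$, and thus $\beta\le R_k^2$. The price is at least $h/(1+R_k^2)\ge\Phi/2$.
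\end{proof}

\section{A Market with Reservations}\label{sec:market}
In the markets of~\cite{BKV,CISZ}, each agent receives only items that maximize her ratio of value to price. This requirement is too strong for our purposes, as the following variant of an example in~\cite{BLMS} shows. There are $n$ equally entitled agents and $n$ items. Agent $1$ has value close to $1$ for item $1$. Each agent $i\ge2$ has value close to $1$ for item $i-1$ and value $\varepsilon$ for item $i$. All other values are $\varepsilon^n$. An EF1 allocation gives one item to each agent, and if it meets the requirement above, it maximizes the product of the values among such allocations. For small $\varepsilon$, it therefore gives item $i$ to agent $i$. Its welfare is close to $1$, whereas the optimum is close to $n-1$.

We relax the requirement for one item per agent. A {\em matching} $\mu=(\mu_i)_{i\in N}$ assigns a distinct item to every agent. For prices $p$, we write $p(S)=\sum_{g\in S}p(g)$.

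\begin{theorem}\label{thm:market}
Suppose that all values are positive, and let $\mu$ be any matching. There are an allocation $\bA$, prices $p(g)>0$, numbers $\tau_i>0$ and items $t_i\in A_i$ such that, for every agent $i$:
\begin{enumerate}[label={\rm(P\arabic*)},leftmargin=*]
\item $v_i(g)\le\tau_i\,p(g)$ for all $g\in M$, with equality for $g\in A_i\setminus\{\mu_i\}$;
\item $v_i(A_i)\ge\tau_iw_i\ge v_i(\mu_i)$;
\item $p(A_i\setminus\{t_i\})\le w_i$.
\end{enumerate}
In particular, $\bA$ is WEF1.
\end{theorem}

\begin{proof}
The three properties imply WEF1, since they give $v_i(A_j\setminus\{t_j\})/w_j\le\tau_i\le v_i(A_i)/w_i$.

Given $\tau\in\mathbb R_{>0}^n$, agent $i$ {\em bids} $v_i(g)/\tau_i$ for item $g$. The price $p(g)$ is the highest bid, and the agents who make it are the {\em top bidders} for $g$. A {\em state} consists of a vector $\tau$, a set $H\subseteq N$ of agents that still hold their reserved items, and a partition $(B_i)_{i\in N}$ of $M\setminus\{\mu_i:i\in H\}$, such that
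\begin{itemize}
\item agent $i$ is a top bidder for every item of $B_i$;
\item $\tau_iw_i=v_i(\mu_i)$ if $i\in H$, and $v_i(\mu_i)\le\tau_iw_i\le v_i(B_i)$ if $i\notin H$.
\end{itemize}
A state exists: take $H=N$ and $\tau_i=v_i(\mu_i)/w_i$, and give each unreserved item to a top bidder. For each of the finitely many choices of $H$ and $(B_i)$, the admissible vectors $\tau$ form a compact set. Hence, some state maximizes $\sum_i\tau_i$. We fix its vector $\tau$, and thereby the prices.

Among the states with this $\tau$, take one with $|H|$ minimum, and fix $H$ as well. Every state with these $\tau$ and $H$ satisfies
\begin{equation}\label{eq:holders}
v_i(B_i)<\tau_iw_i\quad\text{for all }i\in H,
\end{equation}
as otherwise we could remove $i$ from $H$ and give $\mu_i$ to a top bidder. It remains to choose the partition.

In a state, call agent $i$ {\em tight} if $i\in H$ or $v_i(B_i)=\tau_iw_i$. Draw an arc $i\to j$ if $j$ is a top bidder for some item of $B_i$. We claim that every agent can reach a tight agent, possibly by a path of length $0$. If not, there is a nonempty set $X$ of agents that contains no tight agent and has no outgoing arc. Multiply $\tau_i$ by $1+\delta$ for all $i\in X$. For an item in $B_i$ with $i\in X$, all top bidders were in $X$, and they remain top bidders if $\delta>0$ is small. For an item in $B_i$ with $i\notin X$, the bid of $i$ is unchanged and no bid increases. As no agent of $X$ is tight, the second condition of a state is also preserved for small $\delta$. This contradicts the choice of $\tau$.

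So, the distance $d(i)$ from $i$ to the set of tight agents is finite in every state with our $\tau$ and $H$. We use these distances as in push-relabel algorithms~\cite{GT}. Choose the partition to maximize $\sum_i d(i)$ and, subject to this, to minimize $\sum_i d(i)|B_i|$. We claim that
\begin{equation}\label{eq:nonholders}
\text{every } i\notin H \text{ has an item } t_i\in B_i \text{ with } v_i(B_i\setminus\{t_i\})\le\tau_iw_i.
\end{equation}
Suppose that this fails for $i$. Since $B_i\neq\varnothing$, agent $i$ is not tight. Thus, some $g\in B_i$ has a top bidder $j$ with $d(j)=d(i)-1$. Move $g$ from $B_i$ to $B_j$. The result is a state in which $i$ is still not tight, so there is no new tight agent. Each new arc goes from $j$ to a top bidder $j'$ for $g$, and $d(j')\ge d(i)-1=d(j)$ because $i\to j'$ was an arc. Therefore, the old distances drop by at most $1$ along every arc of the new graph, and are $0$ on its tight agents. It follows that no distance has decreased. By the maximality of $\sum_i d(i)$, all distances are unchanged. But then $\sum_i d(i)|B_i|$ has decreased by $1$, a contradiction.

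Finally, for $i\in H$ let $A_i=B_i\cup\{\mu_i\}$ and $t_i=\mu_i$. For $i\notin H$ let $A_i=B_i$, with $t_i$ as in \eqref{eq:nonholders}. Properties (P1) and (P2) follow from the definition of a state. Property (P3) follows from \eqref{eq:holders} and \eqref{eq:nonholders}, since $p(g)=v_i(g)/\tau_i$ on $B_i$.
\end{proof}

We will write $T=\{t_1,\dots,t_n\}$ and $C=\{\mu_1,\dots,\mu_n\}$. The theorem gives
\begin{equation}\label{eq:basic}
p(M\setminus T)\le1
\qquad\text{and}\qquad
v_j(S)\le\frac{p(S)}{w_j}\,v_j(A_j)\quad\text{for all }j\in N,\ S\subseteq M.
\end{equation}
It also shows that, if all values are positive and $|M|\ge n$, then $\FAIR$ is at least the welfare of any assignment of at most one item per agent, as such an assignment extends to a matching.

To handle zero values, we perturb the instance. Given $I$ and an integer $q\ge1$, define $I_\varepsilon$ as follows. Add $\varepsilon>0$ to every value. For each agent, introduce $q$ {\em dummy} items that she values at $2\varepsilon$ and all others value at $\varepsilon$. Then divide all values by the common total $1+\varepsilon(|M|+q(n+1))$.

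\begin{lemma}\label{lem:limit}
As $\varepsilon\to0$, we have $\OPT(I_\varepsilon)\to\OPT(I)$ and $\limsup\FAIR(I_\varepsilon)\le\FAIR(I)$. The same holds for the weighted social welfare.
\end{lemma}

\begin{proof}
The first claim follows by continuity. For the second, take a sequence attaining the $\limsup$. By finiteness, we may assume that the best WEF1 allocation, and the items removed in its WEF1 inequalities, are the same along the sequence. These inequalities hold in the limit, where dummy items are worthless. Deleting the dummy items gives a WEF1 allocation of $I$ with the limiting welfare.
\end{proof}

\section{Upper Bounds for Any Number of Agents}\label{sec:upper}
In the instances of Section~\ref{sec:lower}, a fair allocation collects at most one unit of welfare from the generalists, plus whatever the specialists obtain. The next lemma shows that the welfare of a market outcome can always be split in a similar way, provided that the reserved items have little value.

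\begin{lemma}\label{lem:split}
Let $\bA$, $p$, $\tau$ be as in Theorem~\ref{thm:market}, and suppose that $\eta=\max_i v_i(C)<1$. Let $D_1,\dots,D_n$ be disjoint subsets of $M\setminus C$, and suppose that $v_j(D_j)\le z_j\,v_j(A_j)$ for all $j$. Then there are numbers $u_j\ge0$ and $y_j\in[0,1]$ with $y_j\le u_jz_j$, whose sums $U=\sum_j u_j$ and $Y=\sum_j y_j$ satisfy
\[
\SW(\bA)=1-\eta+U
\qquad\text{and}\qquad
\sum_j v_j(D_j)\le1+Y.
\]
\end{lemma}

\begin{proof}
Let $P=p(M\setminus C)>0$ and $\lambda_j=p(A_j\setminus C)/P$, so that $\sum_j\lambda_j=1$. By (P1),
\[
v_j(A_j)\ge\tau_jP\lambda_j
\qquad\text{and}\qquad
\tau_jP\ge v_j(M\setminus C)\ge1-\eta .
\]
Thus $u_j=v_j(A_j)-(1-\eta)\lambda_j$ is nonnegative, and $\SW(\bA)=1-\eta+U$. Let $y_j=u_j\,v_j(D_j)/v_j(A_j)$. Then $0\le y_j\le v_j(D_j)\le1$ and $y_j\le u_jz_j$. Moreover,
\[
v_j(D_j)-y_j=\frac{(1-\eta)\lambda_j\,v_j(D_j)}{v_j(A_j)}\le\frac{\lambda_j\tau_j\,p(D_j)}{v_j(A_j)}\le\frac{p(D_j)}{P}.
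\]
The right-hand sides sum to at most $1$.
\end{proof}

We next relate $Y$ and $U$ to $\Phi$. Let $R:[0,n]\to\mathbb R$ interpolate linearly between $R_0=0,R_1,\dots,R_n$. This function is increasing and convex. Using $k=\lceil x\rceil-1$ in \eqref{eq:Phi} when $x>1$, we get
\begin{equation}\label{eq:realx}
x\le\Phi\cdot(1+R(x)^2)+1\qquad\text{for all }x\in[0,n].
\end{equation}
Also, if nonnegative numbers satisfy $y_j\le1$ and $c_jy_j\le u_j\pi_j$ for all $j$, then by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\Big(\sum_j y_j\sqrt{c_j}\Big)^2\le\Big(\sum_j\sqrt{u_j\pi_j}\Big)^2\le\sum_j u_j\cdot\sum_j\pi_j .
\end{equation}

\begin{lemma}\label{lem:small}
Let $u_j,\pi_j\ge0$ and $y_j\in[0,1]$ satisfy $y_j\le u_j\pi_j/w_j$ and $\sum_j\pi_j\le1$. Then $Y\le\Phi\cdot(1+U)+1$, where $Y=\sum_jy_j$ and $U=\sum_ju_j$.
\end{lemma}

\begin{proof}
For a given total $Y$, the sum $\sum_j y_j\sqrt{w_j}$ is smallest when the lowest indices are filled first, so it is at least $R(Y)$. Hence $R(Y)^2\le U$ by \eqref{eq:CS}, and \eqref{eq:realx} applies.
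\end{proof}

\begin{theorem}\label{thm:divisible}
For every $\bw$, the price of WEF for divisible items is at most $\Phi+2$.
\end{theorem}

\begin{proof}
Ignore the items that nobody values. The linear Fisher market with budgets $\bw$ has an equilibrium~\cite{EG}. That is, there are a fractional allocation $\bA$ of all items, positive prices $p$ and positive numbers $\tau_i$ such that $p(A_i)=w_i$ and $v_i(g)\le\tau_ip(g)$, with equality whenever $i$ receives a part of $g$. This allocation is WEF, and the proof of Lemma~\ref{lem:split} applies to it with $C=\varnothing$ and $\eta=0$. Let $(D_j)$ be an optimal allocation, which we may take to be integral. With $\pi_j=p(D_j)$ and $z_j=\pi_j/w_j$, Lemmas~\ref{lem:split} and~\ref{lem:small} give
$\OPT\le2+\Phi\cdot(1+U)\le(\Phi+2)\,\SW(\bA)$.
\end{proof}

\begin{theorem}\label{thm:additive}
For every $\bw$, the price of WEF1 is at most $\min\{n,\ \Phi+\sqrt n+2\}$.
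\end{theorem}

\begin{proof}
Consider $I_\varepsilon$ with $q=1$, and let $(O_j)$ be an optimal allocation of it. Apply Theorem~\ref{thm:market} with each agent reserving her own dummy item, so that $\eta=\max_iv_i(C)\to0$ as $\varepsilon\to0$. Let $D_j=O_j\setminus(T\cup C)$ and $\pi_j=p(D_j)$. By \eqref{eq:basic}, Lemmas~\ref{lem:split} and~\ref{lem:small} apply with $z_j=\pi_j/w_j$. They give $\FAIR\ge1-\eta$ and
\[
\sum_j v_j(D_j)\le(\Phi+2)(1+U)\le(\Phi+2)(\FAIR+\eta).
\]
For the items of $T$, let $s_j=|O_j\cap T|$, and let $f_j$ be the largest value of $j$ for an item of $O_j\cap T$ (or $0$ if there is none). These items are distinct, so $\sum_jf_j\le\FAIR$ by a second application of Theorem~\ref{thm:market}. Since $\sum_js_j=n$,
\[
\sum_j v_j(O_j\cap T)\le\sum_j\min\{1,s_jf_j\}\le\sum_j\sqrt{s_jf_j}\le\sqrt{n\cdot\FAIR}.
\]
The items of $C$ contribute at most $n\eta$ to the optimum. By Lemma~\ref{lem:limit}, the original instance therefore satisfies $\FAIR\ge1$ and
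$\OPT\le(\Phi+2)\FAIR+\sqrt{n\cdot\FAIR}\le(\Phi+\sqrt n+2)\FAIR$.
Finally, $\OPT\le n\le n\cdot\FAIR$.
\end{proof}

\section{Many Agents}\label{sec:many}
We now show that, as $n$ grows, the largest possible ratio between the price of WEF1 and $\Phi$ tends to $\sqrt2$. The lower bound comes first. It exploits the fact that a slightly larger entitlement can give an agent the right to a whole extra item.

\begin{theorem}\label{thm:sqrt2lower}
For every large $n$, there are entitlements with $w_n/w_1\le1+1/n$ for which the price of WEF1 is at least $(\sqrt2-o(1))\Phi$, even for ternary valuations.
\end{theorem}

\begin{proof}
Take $k=\lfloor\sqrt{2n}\rfloor$ specialists with entitlement $w$ and $n-k$ generalists with entitlement $(1+1/n)w$. Let every set $S_j$ have $\lfloor2(n-k)/k\rfloor$ items, so that $m\le2(n-k)$ and $m=(2-o(1))n$.

If a specialist receives two or more items, then WEF1 requires each generalist to receive at least $1+1/n$ items, and hence at least two. There are not enough items for this. So, each specialist receives at most one item, and the social welfare is at most $k^2/m+1=2+o(1)$. As $\OPT=k$, the price of WEF1 is at least $(1-o(1))\sqrt{n/2}$.

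On the other hand, $w\ge1/(n+1)$. Thus $R_h^2\ge h^2/(n+1)$ for every $h$, and $\Phi\le\sqrt{n+1}/2$.
\end{proof}

The proof of Theorem~\ref{thm:additive} used one allocation to account for the items of $T$ and another for the rest. To obtain the right constant, we need one allocation to account for both. The following extension of Lemma~\ref{lem:small} says that the $n$ items of $T$ then have essentially no more effect than doubling the total price.

\begin{lemma}\label{lem:both}
Let $u_j,\pi_j,s_j\ge0$ and $y_j\in[0,1]$ satisfy $y_j\le u_j(\pi_j/w_j+s_j)$, $\sum_j\pi_j\le1$ and $\sum_js_j\le n$. Let $Y=\sum_jy_j$ and $U=\sum_ju_j$. Then, for large $n$,
\[
Y\le\big(\sqrt2+O(n^{-1/2})\big)\,\Phi\cdot(1+U),
\]
where the implied constant is absolute.
\end{lemma}

\begin{proof}
We may assume that $Y>0$. Since $\Phi\ge\sqrt n/4$, additive constants are absorbed by the error term. We distinguish two cases.

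\medskip\noindent
{\bf Case 1: $Y\le64\sqrt n$.}
Let $h=\lceil Y\rceil$ and $c_j=\min\{w_j,w_h\}$. Then $c_jy_j\le u_j(\pi_j+w_hs_j)$. As $(n-h+1)w_h\le1$,
\[
\sum_j(\pi_j+w_hs_j)\le1+\frac{n}{n-h+1}=:\gamma^2,
\qquad\text{where }\gamma=\sqrt2+O(n^{-1/2}).
\]
The numbers $c_j$ are nondecreasing and agree with $w_j$ for $j\le h$, so $\sum_jy_j\sqrt{c_j}\ge R(Y)$. By \eqref{eq:CS}, $R(Y)\le\gamma\sqrt U$. By convexity, $R(Y/\gamma)\le R(Y)/\gamma\le\sqrt U$. Now \eqref{eq:realx} gives $Y/\gamma\le\Phi\cdot(1+U)+1$.

\medskip\noindent
{\bf Case 2: $Y>64\sqrt n$.}
Let $y_j'=\min\{y_j,u_j\pi_j/w_j\}$. Then $y_j-y_j'\le\min\{1,u_js_j\}\le\sqrt{u_js_j}$. Applying Lemma~\ref{lem:small} to the numbers $y'_j$, we get
\[
Y\le\Phi\cdot(1+U)+1+\sqrt{nU}.
\]
If $\sqrt{nU}\le Y/4$, then $Y\le\frac43(\Phi\cdot(1+U)+1)$, which suffices because $\frac43<\sqrt2$. Otherwise, $U>Y^2/(16n)>4Y/\sqrt n$, and so $Y<U\sqrt n/4\le\Phi U$.
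\end{proof}

It remains to choose the reservations. Each agent should reserve one of the better items of her optimal bundle, while the set of all reserved items should have little value for every agent. A random choice achieves both.

\begin{theorem}\label{thm:sqrt2upper}
For every $\bw$, the price of WEF1 is at most $\big(\sqrt2+O(n^{-1/4}\sqrt{\log n})\big)\Phi$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:additive}, we may assume that $n$ is large. Let $L=\lceil n^{1/4}\sqrt{\ln n}\,\rceil$. By Lemma~\ref{lem:limit} with $q=2L$, it suffices to consider an instance with positive values and an optimal allocation $(O_j)$ in which every bundle has at least $2L$ items.

Rank the items of each $O_j$ in nonincreasing order of their value to $j$. Let $E_j$ consist of the items of ranks $L+1,\dots,2L$, and $D_j$ of those of rank greater than $2L$. For each $r\le2L$, the items of rank $r$ form a matching, whose welfare is at most $\FAIR$ by Theorem~\ref{thm:market}. Hence,
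\begin{equation}\label{eq:top}
\OPT\le2L\cdot\FAIR+\sum_jv_j(D_j).
\end{equation}

An optimal allocation gives each item to an agent that values it most. So, for $g\in E_j$ and any agent $i$, we have $v_i(g)\le v_j(g)\le1/L$. Choose $\mu_j\in E_j$ uniformly and independently for all $j$. For a fixed $i$, the variable $X_i=\sum_jL\,v_i(\mu_j)$ is a sum of independent variables in $[0,1]$, and $\mathbb E[X_i]=\sum_jv_i(E_j)\le1$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbb E[e^{X_i}]\le e^{e-1}<6$, and thus $\Pr[X_i\ge\ln(6n)]<1/n$. By the union bound, we can fix $\mu$ so that
\[
\eta=\max_iv_i(C)\le\frac{\ln(6n)}{L}=O\big(n^{-1/4}\sqrt{\log n}\big).
\]

Apply Theorem~\ref{thm:market} to this matching. Let $\pi_j=p(D_j\setminus T)$ and $s_j=|D_j\cap T|$, so that $\sum_j\pi_j\le1$ and $\sum_js_j\le n$. Every $g\in D_j$ satisfies $v_j(g)\le v_j(\mu_j)\le v_j(A_j)$. Using this on $D_j\cap T$ and \eqref{eq:basic} on $D_j\setminus T$, we obtain
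\[
v_j(D_j)\le\Big(\frac{\pi_j}{w_j}+s_j\Big)\,v_j(A_j).
\]
The sets $D_j$ avoid $C$, so Lemmas~\ref{lem:split} and~\ref{lem:both} give
\[
\sum_jv_j(D_j)\le1+\big(\sqrt2+O(n^{-1/2})\big)\Phi\cdot(1+U)
\qquad\text{and}\qquad
\FAIR\ge1-\eta+U\ge(1-\eta)(1+U).
\]
Combining these with \eqref{eq:top},
\[
\frac{\OPT}{\FAIR}\le2L+\frac{1+\big(\sqrt2+O(n^{-1/2})\big)\Phi}{1-\eta}.
\]
As $\Phi\ge\sqrt n/4$, we have $L/\Phi=O(n^{-1/4}\sqrt{\log n})$, and the theorem follows.
\end{proof}

\section{Weighted Social Welfare}\label{sec:weighted}
In this section, $\OPT$, $\FAIR$ and all prices of fairness refer to the weighted social welfare $\sum_iw_iv_i(A_i)$. The price is now determined by the largest entitlements rather than the smallest. Let $W_k$ be the sum of the $k$ largest entitlements, let $Q_k$ be the sum of their square roots, and define
\[
\Psi=\max_{1\le k\le n}\ \frac{nW_k}{1+Q_k^2}.
\]
We show that the price of WEF1 is $\Theta(\Psi)$. If $w_n\ge1/2$, then $n/4\le\Psi\le n$. In the same case, the price of WEF for divisible items is at most $4$, because $\OPT\le1$ and a WEF allocation gives agent $n$ value at least $w_n$. As before, the lower bound comes first.

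\begin{theorem}
For every $\bw$, the price of WEF1 for the weighted social welfare is at least $\Psi/16$.
\end{theorem}

\begin{proof}
Since $\Psi\le n$, we may assume that $n\ge8$. Let $k$ attain the maximum in $\Psi$, and let $h=\lceil k/4\rceil\le3n/8$. Take the $h$ agents with the largest entitlements as specialists, with $|S_j|=\lceil n\sqrt{w_j}/(4Q_h)\rceil$. Then $n/4\le m\le n/4+h\le n-h$.

If some agent receives two or more items, then some generalist receives none, and WEF1 is violated. So, every agent receives at most one item, and
\[
\FAIR\le\frac1m+\sum_{j>n-h}\frac{w_j}{|S_j|}\le\frac{4(1+Q_h^2)}{n}\le\frac{4(1+Q_k^2)}{n}.
\]
On the other hand, $\OPT\ge W_h\ge W_k/4$.
\end{proof}

\begin{theorem}
For every $\bw$, the price of WEF1 for the weighted social welfare is at most $41\Psi$.
\end{theorem}

\begin{proof}
We first show that $\Psi\ge\sqrt n/5$. Note that $1\le Q_n\le\sqrt n$, and let $k$ be minimal with $Q_k\ge1$, so that $Q_k\le2$. The ratio $W_k/Q_k$ is a weighted average of the $k$ largest numbers $\sqrt{w_j}$, and is nonincreasing in $k$. Thus $W_k\ge W_k/Q_k\ge1/Q_n\ge1/\sqrt n$, which gives the claim.

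By Lemma~\ref{lem:limit}, we may assume that all values are positive and $|M|\ge n$. By (P2), $\FAIR$ is at least the weighted welfare of every matching. Apply Theorem~\ref{thm:market} to an arbitrary matching to obtain $\bA$, $p$ and $T$. By \eqref{eq:basic}, $v_i(A_i)\ge w_i(1-v_i(T))$ for every $i$. A uniformly random matching of the agents to $T$ has expected weighted welfare $\sum_iw_iv_i(T)/n$. Therefore,
\begin{equation}\label{eq:baseline}
2\cdot\FAIR\ge\sum_iw_i\Big(w_i\big(1-v_i(T)\big)+\frac{v_i(T)}{n}\Big)\ge\sum_iw_i\min\Big\{w_i,\frac1n\Big\}\ge\frac1{4n},
\end{equation}
where the last step holds because the agents with $w_i\ge1/(2n)$ have total entitlement at least $1/2$.

Let $(O_j)$ be an optimal allocation, and let $\pi_j=p(O_j\setminus T)$. Using $x\le\sqrt x$ on $[0,1]$, \eqref{eq:basic} and \eqref{eq:baseline},
\[
\sum_jw_jv_j(O_j\setminus T)\le\sum_j\sqrt{w_jv_j(A_j)\,\pi_j}\le\sqrt{\FAIR}\le\sqrt{8n}\cdot\FAIR\le15\Psi\cdot\FAIR .
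\]

For the items of $T$, let $y_j=v_j(O_j\cap T)$, and define $s_j$ and $f_j$ as in the proof of Theorem~\ref{thm:additive}. Then $w_jy_j\le(w_jf_j)s_j$ and $\sum_jw_jf_j\le\FAIR$. So, by \eqref{eq:CS}, the sum $Q=\sum_jy_j\sqrt{w_j}$ satisfies $Q^2\le n\cdot\FAIR$. Let $h\ge1$ be minimal with $Q_h\ge Q$; then $Q_h\le Q+1$. Among all vectors $y\in[0,1]^n$ with $\sum_jy_j\sqrt{w_j}\le Q_h$, the sum $\sum_jw_jy_j$ is largest when the $h$ largest entitlements are filled. Hence, using \eqref{eq:baseline} once more,
\[
\sum_jw_jy_j\le W_h\le\Psi\cdot\frac{1+Q_h^2}{n}\le\Psi\cdot\frac{3+2Q^2}{n}\le26\Psi\cdot\FAIR .
\]
Adding the two contributions gives $\OPT\le41\Psi\cdot\FAIR$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBS} S.~Barman, U.~Bhaskar, and N.~Shah. Optimal bounds on the price of fairness for indivisible goods. In {\em WINE}, 2020. arXiv:2007.06242.

\bibitem{BKV} S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In {\em EC}, 2018. arXiv:1707.04731.

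\bibitem{BLMS} X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong. The price of fairness for indivisible goods. {\em Theory of Computing Systems}, 65(7), 2021.

\bibitem{BFT} D.~Bertsimas, V.~F. Farias, and N.~Trichakis. The price of fairness. {\em Operations Research}, 59(1), 2011.

\bibitem{CKKK} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou. The efficiency of fair division. {\em Theory of Computing Systems}, 50(4), 2012.

\bibitem{CISZ} M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick. Weighted envy-freeness in indivisible item allocation. {\em ACM Transactions on Economics and Computation}, 9(3), 2021.

\bibitem{EG} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: The pari-mutuel method. {\em Annals of Mathematical Statistics}, 30(1), 1959.

\bibitem{GKK} J.~Garg, P.~Kulkarni, and R.~Kulkarni. Approximating Nash social welfare under submodular valuations through (un)matchings. In {\em SODA}, 2020. arXiv:1912.12541.

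\bibitem{GT} A.~V. Goldberg and R.~E. Tarjan. A new approach to the maximum-flow problem. {\em Journal of the ACM}, 35(4), 1988.

\bibitem{KV} M.~Kyropoulou and A.~A. Voudouris. The price of EF1 for few agents with additive ternary valuations. {\em Operations Research Letters}, 2025.

\bibitem{LLLTT} Z.~Li, S.~Liu, X.~Lu, B.~Tao, and Y.~Tao. A complete landscape for the price of envy-freeness. In {\em AAMAS}, 2024. arXiv:2401.01516.

\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In {\em EC}, 2004.

\bibitem{Cake} The price of fairness for cake cutting with entitlements. Preprint, arXiv:2612.44728.

\bibitem{Teh} N.~Teh. Weighted fair division of indivisible mixed manna. Preprint, arXiv:2609.01580, 2026.

\bibitem{WZZ} X.~Wu, C.~Zhang, and S.~Zhou. Weighted EF1 allocations for indivisible chores. In {\em EC}, 2023. arXiv:2301.08090.

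\end{thebibliography}

\end{document}
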